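# On the Limits of Strategyproof Weak Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strategyproof classification, agents report the labels of their own input points, and a mechanism without payments selects one classifier from a concept class. Meir, Procaccia and Rosenschein asked whether such mechanisms can generalize when the agents do not share their inputs. Lower bounds on the approximation ratio do not settle this, because a learner is allowed an additive error.

We show that for linear separators and boolean conjunctions in high dimension, the unavoidable additive error is almost that of a coin flip. For every dimension $d\ge2$ and every $\eta>0$, every randomized strategyproof mechanism that returns a member of the class has a dataset with optimal risk at most $\eta$ on which its own risk is at least $\frac12-O((\log d/d)^{1/4})$. A second construction gives $\frac12-O(\log^2d/\sqrt{\eta d})$. The datasets are finite but very large, and, as the model permits, they contain copies of a point with different labels. The bounds assume only strategyproofness in expectation. They need no unanimity, continuity or ordinality.

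**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Multiagent Systems

**General Terms:** Theory, Economics

**Keywords:** Mechanism design, Classification, Agnostic learning, Social choice

## 1. INTRODUCTION

Suppose that a single classifier is to serve several agents. Each agent holds a publicly known collection of input points and is the only one who knows their labels. An agent's *risk* is the fraction of its own examples that the classifier gets wrong. The designer cares about the *global risk*, which is the same fraction over all examples. A mechanism is *strategyproof* (SP) if false labels never reduce the expected risk of the agent who reports them.

Tossing a fair coin between the two constant classifiers is SP and has global risk $1/2$. We ask how much better an SP mechanism can promise to do when some classifier in the class fits the data almost perfectly.

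**A Motivating Example.** A group of clinics must adopt one linear screening rule. Each clinic mostly treats its own kind of patient and occasionally sees other kinds. The patient records are public, but each clinic supplies its own judgments about who should be referred. Suppose that a rule agreeing with 99.9% of the judgments exists. The organizers want honest reports and will pay for them in accuracy: they would accept 60%. Our results show that, with enough features and records, no SP procedure can guarantee even this.

**Previous work on SP learning mechanisms.** Dekel, Fischer and Procaccia [5] studied incentives in regression, and Meir, Procaccia and Rosenschein [12, 14] developed the theory for classification. Under *shared inputs*, where all agents label the same points, a random dictator is a 3-approximation, and the guarantee extends to learning from samples. Meir et al. [11] proved that the tight ratio for $n$ agents is $3-2/n$. Balkanski and Zhu [1] studied the shared-input model with advice.

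Our starting point is [13], which drops shared inputs. It shows that deterministic SP mechanisms have no constant ratio for conjunctions or linear separators. For randomized mechanisms it gives, in a model with private weights, a lower bound linear in the size $k$ of the largest private dataset. It also introduces the Iterative Random Dictator, which is SP and makes no errors on separable data.

**The generalization question.** The discussion in [13] asks whether an approximately optimal concept can be learned from samples. A learning guarantee has the form
$$\text{risk}\le\alpha\cdot\mathrm{OPT}+\beta ,$$
where OPT is the optimal risk. A lower bound on the ratio concerns only $\beta=0$.

The difference matters for the proofs. A bounded ratio forces a perfect answer on separable data. This is a unanimity condition, and dictatorship theorems start from it. A mechanism that only promises risk $0.49$ need not be even approximately unanimous.

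**Our results.** Consider linear separators in $\mathbb R^d$ or conjunctions over $d$ variables, and any $\eta\in(0,1)$. We construct public inputs on which every randomized SP mechanism, restricted to outputs in the class, has a labeling with $\mathrm{OPT}\le\eta$ and risk at least
$$\frac12-O\!\left(\min\left\{\Big(\frac{\log d}{d}\Big)^{1/4},\ \frac{\log^2d}{\sqrt{\eta d}}\right\}\right).$$
There are at most $d$ agents. Their datasets are very large and contain conflicting labels.

Thus the best worst-case risk is $0$ on separable data, but it tends to $1/2$ with the dimension as soon as any positive amount of noise is allowed. A guarantee that holds for all dataset sizes needs $\beta\ge\frac12-o(1)$, even if $\alpha$ is an arbitrary function of the dimension and the number of agents. The same holds for truthful learners with any number of samples, when labels may be noisy.

We also give an SP mechanism with risk $\frac12-\Omega(1/\sqrt d)$ on the datasets used in the second bound for linear separators. For fixed $\eta$, our analysis of those datasets is therefore tight up to logarithmic factors.

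The proof bounds the agents' influence. In an accurate mechanism, many agents can each affect how their own region is classified. We show that each of them can then affect one common objective, and that this power survives when all agents care only about that objective. The mechanism is then a yes/no vote among $N$ voters, whose average influence is at most $1/\sqrt N$.

**Other related work.** Gibbard [8] characterized randomized SP rules that use only rankings. A classification mechanism also sees the strength of preferences. For such cardinal rules, Hylland's theorem [10, 6] yields random dictatorship, but it assumes unanimity.

Barberà, Bogomolnaia and van der Stel [2] analyzed smooth cardinal rules. Our Lemma 3.2 is a nonsmooth counterpart of comparing mixed partial derivatives. Chen and Wang [4] study truthful rules on a sphere and relate expected outcomes to profiles made of signed copies of one direction. The proof of Theorem 3.1 makes a comparison of the same kind.

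Merging identical voters into one is standard; see [7]. Our common objective resembles the tribes function of Ben-Or and Linial [3]. The conflict between private spheres and preferences about other people's spheres goes back to Sen [15].

**Structure of the paper.** Section 2 gives the model, and Section 3 proves the influence bound. Section 4 derives the lower bounds for an abstract problem. Section 5 presents the mechanism, and Section 6 treats conjunctions and linear separators.

## 2. MODEL

We use the model of [13], with labels $\pm1$. A *concept class* $\mathcal C$ is a set of functions $c:\mathcal X\to\{\pm1\}$. Each agent $i\in I=\{1,\dots,n\}$ has a public finite multiset $X_i$ of points and a private label for each element. Copies of one point may have different labels. The labeled multiset is $S_i$, and the *dataset* is $S=(S_1,\dots,S_n)$.

Let $\mathrm R_i(c,S)$ be the fraction of $S_i$ that $c$ mislabels. Let $\mathrm R_I(c,S)$ be the fraction of all examples that it mislabels, and put $\mathrm{OPT}(S)=\min_{c\in\mathcal C}\mathrm R_I(c,S)$.

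A *mechanism* $\mathcal M$ maps datasets to distributions over $\mathcal C$, and its risks are taken in expectation. It is *$\varepsilon$-SP* if
$$\mathrm R_i(\mathcal M(S),S)\le \mathrm R_i(\mathcal M(\overline S_i,S_{-i}),S)+\varepsilon$$
for every $S$, every $i$ and every relabeling $\overline S_i$ of $X_i$. It is *SP* if this holds with $\varepsilon=0$.

We work with the *correlation*
$$u_i(c)=1-2\mathrm R_i(c,S)=\frac1{|S_i|}\sum_{(x,y)\in S_i}y\,c(x).$$
In our constructions all agents have equally many examples, so $1-2\mathrm R_I$ is the average of the $u_i$.

A function on $\mathcal C$ is *approximable* if it is a uniform limit of finite sums $c\mapsto\sum_x a_xc(x)$ with real coefficients. The notation $O(\cdot)$ hides absolute constants unless it carries a subscript.

## 3. INFLUENCE IN TRUTHFUL VOTING

Let $P$ be a finite set with $|P|\ge2$. A *type* is a nonzero vector in $\mathbb R^P$. A *scheme* for $N$ voters is a Borel map $\Phi$ from $N$-tuples of types to $[-1,1]^P$ that is unchanged when any type is multiplied by a positive number. It is *$\varepsilon$-truthful* if
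$$\langle t_i,\Phi(t_i,t_{-i})-\Phi(t_i',t_{-i})\rangle\ge-\varepsilon\|t_i\|_2$$
for all $i$ and all types.

Let $T_1,\dots,T_N$ be independent random types. Assume that each is *regular*: it has a density and has the same law as its negative. The *influence* of voter $i$ on a type $s$ is
$$\mathrm{Inf}_i(s)=\tfrac12\,\mathbb E\,\langle s,\Phi(s,T_{-i})-\Phi(-s,T_{-i})\rangle .$$

**THEOREM 3.1.** *Let $\Phi$ be $\varepsilon$-truthful, and suppose that $|\langle s,\Phi(t)\rangle|\le1$ for every profile $t$. Then*
$$\frac1N\sum_{i=1}^N\mathrm{Inf}_i(s)\le\frac1{\sqrt N}+o(1).$$
*For fixed $P$, $N$, $s$ and laws of the $T_i$, the term $o(1)$ tends to zero with $\varepsilon$, uniformly over schemes.*

The proof rests on a statement about two voters in the plane. We identify the plane with $\mathbb C$ and types with angles. Integrals over the circle use the uniform probability measure. Let $\Gamma_K$ be the Fejér kernel of degree $K$. It is a probability density with $\int|a|\Gamma_K(a)=O(K^{-1/2})$, where $a\in[-\pi,\pi]$. For every density $\rho$ we have $\|\rho-\Gamma_K*\rho\|_1\to0$ as $K\to\infty$.

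**LEMMA 3.2.** *Let $0<\varepsilon\le1$. Let $z(a,b)$ be a complex Borel function of two angles with $|z|\le1$, such that for all angles*
$$\mathrm{Re}\big(e^{-\mathrm ia}(z(a,b)-z(a',b))\big)\ge-\varepsilon,\qquad \mathrm{Re}\big(e^{-\mathrm ib}(z(a,b)-z(a,b'))\big)\ge-\varepsilon .$$
*Put*
$$Z(a,b)=\mathrm{Re}\big[z(a,b)-z(a+\pi,b)+z(a,b+\pi)-z(a+\pi,b+\pi)\big].$$
*Then for every probability density $\rho$ and every $K\ge1$,*
$$\Big|\int Z(0,b)\rho(b)-Z(0,0)\Big|\le4\|\rho-\Gamma_K*\rho\|_1+O(K^{-1/2})+O_K(\sqrt\varepsilon).$$

PROOF. *Step 1: Fourier coefficients.* Let $z_{p,q}=\iint z(a,b)e^{-\mathrm i(pa+qb)}$ and $\tau=\sqrt\varepsilon$. Define
$$E_\pm(a,b)=\mathrm{Re}\big(e^{-\mathrm ia}(z(a\pm\tau,b)-z(a,b))\big).$$
By assumption $E_\pm\le\varepsilon$. Also
$$\iint(E_++E_-)=(2\cos\tau-2)\,\mathrm{Re}\,z_{1,0}\ge-\varepsilon .$$
So the nonnegative functions $\varepsilon-E_+$ and $\varepsilon-E_-$ have total integral at most $3\varepsilon$, which gives $\|E_+\|_1\le4\varepsilon$.

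The Fourier coefficient of $E_+$ at $(p-1,q)$ is
$$\tfrac12\Big[(e^{\mathrm ip\tau}-1)z_{p,q}+(e^{-\mathrm i(2-p)\tau}-1)\overline{z_{2-p,-q}}\Big],$$
and its modulus is at most $4\varepsilon$. Expanding the exponentials and dividing by $\tau$ yields
$$p\,z_{p,q}=(2-p)\,\overline{z_{2-p,-q}}+O_p(\sqrt\varepsilon).$$
The same argument for the second voter yields
$$q\,z_{p,q}=(2-q)\,\overline{z_{-p,2-q}}+O_q(\sqrt\varepsilon).$$

Put $g(p,q)=|pq\,z_{p,q}|$. Up to errors $O_{p,q}(\sqrt\varepsilon)$, the two relations give
$$g(p,q)=g(2-p,-q)=g(p-2,q+2).$$
If $q$ is even, $|q|/2$ such steps connect $(p,q)$ to $(p+q,0)$, where $g$ vanishes. Therefore
$$z_{p,q}=O_{p,q}(\sqrt\varepsilon)\qquad\text{whenever $p\ne0$ and $q\neq0$ is even.}$$

The Fourier coefficients of $Z$ vanish unless $p$ is odd and $q$ is even. In that case they equal $2(z_{p,q}+\overline{z_{-p,-q}})$. Hence all coefficients of $Z$ with $q\ne0$ are $O_{p,q}(\sqrt\varepsilon)$. The function $\Gamma_K*\rho-\Gamma_K$ has degree at most $K$, mean zero, and coefficients bounded by 2. It follows that
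$$\iint Z(a,b)\,\Gamma_K(a)\,(\Gamma_K*\rho-\Gamma_K)(b)=O_K(\sqrt\varepsilon).\tag{1}$$

*Step 2: removing the smoothing.* The assumption at angle $0$ gives $\mathrm{Re}\,z(a,b)\le\mathrm{Re}\,z(0,b)+\varepsilon$. The assumption at angle $a$, together with $|e^{-\mathrm ia}-1|\le|a|$, gives $\mathrm{Re}\,z(a,b)\ge\mathrm{Re}\,z(0,b)-2|a|-\varepsilon$. The same estimates hold near $\pi$, and in the second argument. Thus
$$|Z(a,b)-Z(0,b)|\le8|a|+4\varepsilon,\qquad|Z(0,b)-Z(0,0)|\le8|b|+4\varepsilon .$$
Inserting these into (1) gives
$$\int Z(0,b)(\Gamma_K*\rho)(b)=Z(0,0)+O(K^{-1/2})+O_K(\sqrt\varepsilon).$$
The lemma follows because $|Z|\le4$. □

PROOF OF THEOREM 3.1. Let $\sigma_1,\dots,\sigma_N$ be uniform signs, independent of each other and of the types. Put $f(\sigma)=\langle s,\Phi(\sigma_1s,\dots,\sigma_Ns)\rangle$. We claim that
$$\mathrm{Inf}_i(s)=\mathbb E[\sigma_if(\sigma)]+o(1).\tag{2}$$

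In the definition of $\mathrm{Inf}_i(s)$, replace $T_j$ by $\sigma_js$ for one $j\ne i$ at a time. To analyze one replacement, condition on the types of all voters other than $i$ and $j$.

Let $e=s/\|s\|_2$, and let $t'$ be the component of $T_j$ orthogonal to $e$. It is nonzero almost surely. Put $e'=t'/\|t'\|_2$ and $\theta(a)=e\cos a+e'\sin a$. Given $t'$, the type $T_j$ is a positive multiple of $\theta(b)$, where $b$ has a density $\rho_{t'}$.

Let $\Phi_{a,b}$ be the outcome when $i$ reports $\theta(a)$ and $j$ reports $\theta(b)$. Lemma 3.2 applies to
$$z(a,b)=\frac{\langle e,\Phi_{a,b}\rangle+\mathrm i\langle e',\Phi_{a,b}\rangle}{\sqrt{|P|}} .$$

Since the law of $T_j$ is symmetric, we may average over $T_j$ and $-T_j$ inside the expectation. Before the replacement, the expression therefore equals
$$\tfrac14\|s\|_2\sqrt{|P|}\ \mathbb E_{t'}\int Z(0,b)\rho_{t'}(b).$$
After the replacement, it is the same expression with $Z(0,0)$ in place of the integral.

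By dominated convergence, $\mathbb E_{t'}\|\rho_{t'}-\Gamma_K*\rho_{t'}\|_1\to0$. So the difference can be made arbitrarily small by first taking $K$ large and then $\varepsilon$ small. These choices do not depend on $\Phi$ or on the other voters' types. This proves (2).

Finally, $|f|\le1$ gives $\sum_i\mathbb E[\sigma_if]\le\mathbb E|\sum_i\sigma_i|\le\sqrt N$. □

## 4. LOWER BOUNDS FOR AN ABSTRACT PROBLEM

We need two properties of a class. It must be able to set $D$ bits almost independently, and labeled examples must be able to express any odd continuous preference over those bits.

**DEFINITION 4.1.** A class $\mathcal C$ *carries $D$ bits* if for every $\delta>0$ there are finite labeled samples $E_1,\dots,E_D$ and probability distributions $\nu_c$ on $[-1,1]^D$, one for each $c\in\mathcal C$, with the following properties. Let $\varphi_l(c)$ be the correlation of $c$ with $E_l$.

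1. For each $y\in\{\pm1\}^D$ there is $c_y\in\mathcal C$ with $y_l\varphi_l(c_y)\ge1-\delta$ for all $l$.
2. For all $c$ and $l$, we have $|\varphi_l(c)-2\,\mathbb E_{\omega\sim\nu_c}\omega_l|\le\delta$.
3. For every odd continuous $F:[-1,1]^D\to\mathbb R$, the function $c\mapsto\mathbb E_{\omega\sim\nu_c}F(\omega)$ is approximable.

**THEOREM 4.2.** *There is an absolute constant $A$ with the following property. Let $\mathcal C$ carry $D\ge2$ bits, let $\eta\in(0,1)$, and let $\Delta$ be either*
$$\text{(a)}\quad A\Big(\frac{\ln D}{D}\Big)^{1/4}\qquad\text{or}\qquad\text{(b)}\quad\frac{A\ln^2D}{\sqrt{\eta D}} .$$
*Then there are $\varepsilon_0>0$ and public inputs for at most $D$ agents such that every $\varepsilon_0$-SP mechanism $\mathcal M$ has a dataset $S$ on these inputs with*
$$\mathrm{OPT}(S)\le\eta\qquad\text{and}\qquad\mathrm R_I(\mathcal M(S),S)\ge\tfrac12-\Delta .$$
*The number of agents can be chosen to depend only on $D$.*

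The rest of this section proves the theorem. It is trivial when $\Delta\ge1/2$, so we may assume that $D$ is large. Fix $\delta\le1/D$ that is also at most a sufficiently small constant times $\eta$, and apply Definition 4.1.

### 4.1 Reducing classification to voting

There are $n$ agents. Agent $i$ *owns* a set $L_i$ of $r$ bits, and these sets are disjoint. We also fix a finite family $\mathcal F$ of odd continuous *tests* $F:[-1,1]^D\to[-1,1]$. The choices of $n$, $r$ and $\mathcal F$ are made in Sections 4.3 and 4.4, and they depend only on $D$ and $\eta$.

**The inputs.** Let $P$ be a finite set of *slots*, each holding a point of $\mathcal X$. Different slots may hold the same point. We identify a classifier with its vector of labels in $\{\pm1\}^P$.

Take one slot for each example of each $E_l$, and at least one additional slot. By property 3, we can take enough additional slots that every $F\in\mathcal F$ has a nonzero vector $s_F\in\mathbb R^P$ with
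$$|\langle s_F,c\rangle|\le1,\qquad|\langle s_F,c\rangle-\mathbb E_{\nu_c}F|\le\delta\qquad\text{for all }c\in\mathcal C.\tag{3}$$
Indeed, approximate $(1-\delta/2)\mathbb E_{\nu_c}F$ within $\delta/4$, and perturb the vector slightly if it is zero.

Let $g_l\in\mathbb R^P$ be the vector supported on the slots of $E_l$ whose entries are the labels divided by $|E_l|$. Then $\langle g_l,c\rangle=\varphi_l(c)$. For $y\in\{\pm1\}^D$ put
$$h_i(y)=\frac1r\sum_{l\in L_i}y_lg_l .$$
The vector $|h_i|$ of absolute values does not depend on $y$, and its entries sum to 1.

Choose a rational $\xi>0$ with $\xi|P|\le\delta$, such that $\xi$ is at most $\delta$ times every nonzero entry of every $|h_i|$. Put $w_{i,p}=|h_i|_p+\xi$.

Let $Q$ be a large integer for which all $Qw_{i,p}$ are integers. Give agent $i$ exactly $Qw_{i,p}$ copies of the point in slot $p$. Every agent then has $Q(1+\xi|P|)$ points. Set $\varepsilon_0=1/Q$, and let $\mathcal M$ be $\varepsilon_0$-SP. The integer $Q$ is the last parameter to be chosen.

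**Types as labelings.** Given a type $t$ for agent $i$, let $\bar t$ be its largest positive multiple with $|\bar t_p|\le w_{i,p}$ for all $p$. Label $\lfloor Q(w_{i,p}+\bar t_p)/2\rfloor$ copies in slot $p$ positively and the rest negatively. This labeling satisfies
$$\big|(1+\xi|P|)\,u_i(c)-\langle\bar t,c\rangle\big|\le2|P|/Q .\tag{4}$$

Let $\Phi(t_1,\dots,t_n)$ be the expected label vector returned by $\mathcal M$ on these labelings. The encoding is Borel and has finite range, so $\Phi$ is a scheme. Since $\|\bar t\|_2\ge\xi$, inequality (4) shows that $\Phi$ is $\varepsilon$-truthful with
$$\varepsilon=\frac{4|P|+4}{\xi Q}.$$
This tends to zero as $Q$ grows.

**Two kinds of agents.** We use the following random types.

- Agent $i$ is *decided according to $y$* if its type is $h_i(y)+\zeta_i$, where $\zeta_i$ is uniform on $[-\xi,\xi]^P$ and independent of everything else. For uniform $y$, these types are independent and regular.
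- An *undecided* type is uniform on $\{t:1\le|t_p|\le2\text{ for all }p\}$. It is also regular.

For a decided type, $\bar t=\kappa t$ with $1\le\kappa\le(1+\delta)/(1-\delta)$. The upper bound comes from any slot in the support of $h_i$. Hence $\|\bar t-h_i(y)\|_1=O(\delta)$. For an undecided type, an additional slot forces $\kappa\le\xi$, so $\|\bar t\|_1\le2\delta$.

Write $y\circ\omega$ for the coordinatewise product, and $\mathrm{av}_L(v)$ for the average of the coordinates of $v$ in $L$. For large $Q$, inequality (4) and Definition 4.1 give, for all $c$,
$$\begin{aligned}
\text{decided:}\quad&u_i(c)=2\,\mathbb E_{\omega\sim\nu_c}\mathrm{av}_{L_i}(y\circ\omega)+O(\delta),\qquad u_i(c_y)\ge1-O(\delta);\\
\text{undecided:}\quad&u_i(c)=O(\delta).
\end{aligned}\tag{5}$$

### 4.2 Rare statistics

A *rare statistic* on a set $L$ of bits is an odd continuous function $\chi:[-1,1]^D\to[-1,1]$ that depends only on the coordinates in $L$ and satisfies
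$$\Pr_y[\chi(y\circ\omega)\ne0]\le\frac1{2D^2}\qquad\text{for every }\omega\in[-1,1]^D,$$
where $y$ is uniform. The next lemma shows that many groups of agents cannot each control a rare statistic.

Let $G_1,\dots,G_N$ be disjoint nonempty sets of agents, called *blocs*. Fix arbitrary types for the agents outside them. Let $\chi_j$ be a rare statistic on the bits owned by $G_j$, and let $T_1,\dots,T_N$ be independent regular types.

In *experiment $j$*, the members of $G_j$ are decided according to an independent uniform $y$. All members of each other bloc $G_{j'}$ have type $T_{j'}$. The mechanism returns $c$, and we draw $\omega\sim\nu_c$. Let $\gamma_j$ be the expectation of $\chi_j(y\circ\omega)$ in this experiment.

For $y\in\{\pm1\}^D$, define the test
$$F_y(\omega)=\sum_{j=1}^N\chi_j(y\circ\omega),\quad\text{truncated to }[-1,1].\tag{6}$$

**LEMMA 4.3.** *Suppose that $\mathcal F$ contains all the tests (6). For sufficiently large $Q$,*
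$$\frac1N\sum_{j=1}^N\gamma_j\le\frac4{\sqrt N}.$$
*The threshold for $Q$ does not depend on $\mathcal M$ or on the types outside the blocs.*

PROOF. Suppose that all members of a bloc have type $s$. Changing their reports one at a time shows that no joint report increases $\langle s,\Phi\rangle$ by more than $n\varepsilon\|s\|_2$. In particular, treating each bloc as one voter gives an $n\varepsilon$-truthful scheme. Influences below refer to this scheme and to $T_1,\dots,T_N$.

Fix $y$ and put $s=s_{F_y}$. Bloc $j$ with type $s$ could have reported as if decided according to $y$. With type $-s$, it could have reported as if decided according to $-y$. Write $\mathbb E_j[\,\cdot\mid y]$ for expectation in experiment $j$ with the given signs. By (3) and the identity $F_{-y}=-F_y$,
$$\mathrm{Inf}_j(s_{F_y})\ge\tfrac12\mathbb E_j[F_y(\omega)\mid y]+\tfrac12\mathbb E_j[F_{-y}(\omega)\mid-y]-\delta-o(1).$$
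Averaging over $y$ gives
$$\mathbb E_y\,\mathrm{Inf}_j(s_{F_y})\ge\mathbb E_j[F_y(\omega)]-\delta-o(1).$$

Experiment $j$ uses only the coordinates of $y$ owned by $G_j$. The remaining coordinates are uniform and independent of $\omega$. So, with probability at least $1-N/(2D^2)$, all terms of (6) with index different from $j$ vanish. In that event $F_y(\omega)=\chi_j(y\circ\omega)$. Since $N\le D$, we obtain
$$\mathbb E_j[F_y(\omega)]\ge\gamma_j-1/D .$$

Now average over $j$ and apply Theorem 3.1 to each of the finitely many vectors $s_{F_y}$:
$$\frac1N\sum_j\gamma_j\le\frac1{\sqrt N}+\frac1D+\delta+o(1).$$
For large $Q$, each of the last three terms is at most $1/D\le1/\sqrt N$. □

Our rare statistics come from truncation. Let $\lambda=4\sqrt{\ln D}$, and let $\mathrm{cut}_L(v)$ be $\mathrm{av}_L(v)$ truncated to $[-\lambda/\sqrt{|L|},\lambda/\sqrt{|L|}]$. Hoeffding's inequality [9] gives, for every $\omega$,
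$$\Pr_y[\mathrm{cut}_L(y\circ\omega)\ne\mathrm{av}_L(y\circ\omega)]\le2e^{-\lambda^2/2}\le\frac1{6D^2}.\tag{7}$$

### 4.3 Arbitrarily small noise

PROOF OF THEOREM 4.2(a). Take $n=\lfloor\sqrt{D/\ln D}\rfloor$ and $r=\lfloor\sqrt{D\ln D}\rfloor$. Each agent is its own bloc. By (7), the function $\chi_j=\mathrm{av}_{L_j}-\mathrm{cut}_{L_j}$ is a rare statistic. Let $\mathcal F$ consist of the tests (6).

Let $T_j$ be agent $j$'s decided type with fresh uniform signs. Every experiment then has the same law as the one in which all agents are decided according to a uniform $y$. In that experiment, Lemma 4.3 gives
$$\frac1n\sum_j\mathbb E\,\mathrm{av}_{L_j}(y\circ\omega)\le\frac\lambda{\sqrt r}+\frac4{\sqrt n}=O\Big(\Big(\frac{\ln D}D\Big)^{1/4}\Big).$$

By (5), the expected global correlation is at most twice this bound plus $O(\delta)$. Also by (5), every dataset that occurs has $\mathrm{OPT}\le\mathrm R_I(c_y,S)=O(\delta)\le\eta$. One of these datasets has risk at least the average. □

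### 4.4 A sharper bound

Part (a) loses the term $\lambda/\sqrt r$ because it uses one bloc size. We now use all powers of two at once, at the price of making a small fraction of the agents undecided.

PROOF OF THEOREM 4.2(b). Take $n=D$ and $r=1$, and identify each agent with its bit. Put $J=\lceil\log_2D\rceil$. We may assume that $\eta D\ge4J$, since otherwise $\Delta\ge1/2$ for large $A$. Let $m_*\ge2$ be the largest power of two not exceeding $\eta D/(2J)$.

*The dataset.* For each $m\in\{2,4,\dots,m_*\}$, form $m_*/m$ blocs of size $m$. Place all these blocs disjointly and uniformly at random among the agents. Each bloc independently draws one undecided type, which all its members use. The other agents are decided according to a uniform $y$.

At most $Jm_*\le\eta D/2$ agents are undecided. By (5), every resulting dataset has $\mathrm{OPT}\le\eta/4+O(\delta)\le\eta$.

Run the mechanism and draw $\omega\sim\nu_c$. For $m\in\{1,2,4,\dots,m_*\}$, put
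$$a_m=\mathbb E\,\mathrm{cut}_L(y\circ\omega),$$
where $L$ is a uniformly random set of $m$ decided agents. Since $\lambda\ge1$, the number $a_1$ is the expected average of $y_l\omega_l$ over the decided agents. At the other end, $a_{m_*}\le\lambda/\sqrt{m_*}$.

*Comparing consecutive sizes.* Fix $m\ge2$. For an $m$-set $L$ split into halves $L'$ and $L''$, define
$$\chi_L=\frac{\sqrt m}{3\lambda}\Big(\tfrac12\mathrm{cut}_{L'}+\tfrac12\mathrm{cut}_{L''}-\mathrm{cut}_L\Big).$$
This function is odd and continuous, and its absolute value is at most $(\sqrt2+1)/3<1$. It vanishes unless one of the three truncations is active. By (7), it is a rare statistic.

Let $\mathcal F$ contain the tests (6) for every $m$ and every collection of disjoint split $m$-sets. This is a finite family. Choose $Q$ large enough for Lemma 4.3 to hold for all these collections, with undecided types $T_j$.

If $L$ is a random $m$-set of decided agents with a random split, then
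$$a_{m/2}-a_m=\frac{3\lambda}{\sqrt m}\,\mathbb E\,\chi_L(y\circ\omega).$$

The dataset and $L$ can also be generated in another order. First place the blocs of sizes other than $m$, together with $N=m_*/m+1$ split sets of size $m$. Then draw the types of all agents outside these $N$ sets. Finally, choose one of the $N$ sets uniformly to be $L$, make its members decided, and make the other $N-1$ sets undecided blocs.

Conditional on the first two stages, the last stage is a uniformly chosen experiment of Lemma 4.3. Hence
$$a_{m/2}-a_m\le\frac{3\lambda}{\sqrt m}\cdot\frac4{\sqrt N}\le\frac{12\lambda}{\sqrt{m_*}} .$$

*Summing.* There are at most $J$ such differences, and $m_*\ge\eta D/(4J)$. Therefore
$$a_1\le\frac{(12J+1)\lambda}{\sqrt{m_*}}=O\Big(\frac{\ln^2D}{\sqrt{\eta D}}\Big).$$
By (5), the expected global correlation is $2a_1$ times the fraction of decided agents, plus $O(\delta)$. Some dataset therefore has the stated risk. □

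## 5. THE ADDITIVE VOTE MECHANISM

We next show that an advantage of order $1/\sqrt n$ is attainable when each agent cares mainly about one bit and classifiers can be negated.

Assume that all agents have equally many examples. Assume also that there are classifiers $c_w\in\mathcal C$, for $w\in\{\pm1\}^n$, and a number $\theta\ge0$ such that:

- $c_{-w}=-c_w$ on every input point;
- $c_w$ gives the label $w_i$ to all but a $\theta$ fraction of agent $i$'s points.

Expectations over $w$ below are uniform.

**Algorithm 1: ADDITIVE VOTE**

1. For each agent $i$, let $v_i$ be the sign of $\mathbb E_w[w_iu_i(c_w)]$ under its reported labels, with ties resolved as $+1$.
2. Put $z(w)=n^{-1/2}\sum_iv_iw_i$.
3. Return $c_w$ with probability $2^{-n}\big(z(w)+|z(w)|+1-\mathbb E|z|\big)$.

These numbers form a probability distribution because $\mathbb Ez=0$ and $\mathbb E|z|\le1$.

**THEOREM 5.1.** *On inputs satisfying the assumptions above, Additive Vote is SP. If $b_i$ is the average of agent $i$'s labels, its global risk is at most*
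$$\frac12-\frac1{2\sqrt n}\cdot\frac1n\sum_i|b_i|+3\theta .$$

PROOF. The function $w\mapsto u_i(c_w)$ is odd, so the even part of the distribution contributes nothing. Agent $i$'s expected correlation is therefore
$$\mathbb E_w[z(w)u_i(c_w)]=\frac1{\sqrt n}\sum_jv_j\,\mathbb E_w[w_ju_i(c_w)].$$
Its report affects only $v_i$, and the truthful value of $v_i$ maximizes this sum.

Write $u_i(c_w)=b_iw_i+e_i(w)$, where $|e_i|\le2\theta$. Then $v_ib_i\ge|b_i|-4\theta$ and $|\mathbb E[ze_i]|\le2\theta$. So the expected correlation is at least $|b_i|/\sqrt n-6\theta$. Averaging over the agents proves the bound. □

## 6. SPECIFIC CONCEPT CLASSES

It remains to verify Definition 4.1 for the two classes studied in [13].

### 6.1 Boolean Conjunctions

In $\mathrm{CONJ}_d$ the input space is $\{T,F\}^d$. A classifier is a conjunction of literals, which may be negated. We allow the empty conjunction and contradictory conjunctions.

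**THEOREM 6.1.** *$\mathrm{CONJ}_d$ carries $\lfloor d/2\rfloor$ bits.*

PROOF. Let $x^v$ be the point whose only false coordinate is $v$. Let $E_l$ consist of $x^{2l}$ labeled $+1$ and $x^{2l-1}$ labeled $-1$. Writing $\mathbf 1_c$ for the indicator of the positive set of $c$, we have
$$\varphi_l(c)=\mathbf 1_c(x^{2l})-\mathbf 1_c(x^{2l-1}).$$
For property 1, let $c_y$ contain the unnegated variable $2l-1$ when $y_l=1$, and the unnegated variable $2l$ when $y_l=-1$. Then $\varphi_l(c_y)=y_l$.

Define two signed measures on $\{0,1\}$ by their masses at $0$ and $1$:
$$\mu_T=(\tfrac34,\tfrac14),\qquad\mu_F=(-\tfrac12,\tfrac12).$$
On $\{0,1\}^d$, put $\mu_x=\bigotimes_v\mu_{x_v}$ and $\mu_c=\sum_x\mathbf 1_c(x)\mu_x$. The positive set of a conjunction is a product set. So $\mu_c$ is a product of factors from $\{\mu_T,\mu_F,\mu_T+\mu_F,0\}$. Each factor has total variation at most 1, and hence so does $\mu_c$.

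For $b\in\{0,1\}^d$, put $\omega_l(b)=b_{2l}-b_{2l-1}$. Form $\nu_c$ by moving the positive part of $\mu_c$ to $\omega(b)$, moving its negative part to $-\omega(b)$, and placing the remaining probability at $0$. For odd $F$,
$$\mathbb E_{\nu_c}F=\int F(\omega(b))\,d\mu_c(b).$$

The measures $\mu_T$ and $\mu_F$ have total masses $1$ and $0$. They integrate $b-\frac14$ to $0$ and $\frac12$, respectively. Consequently $\int(b_v-\frac14)\,d\mu_x$ equals $\frac12$ if $x=x^v$, and equals $0$ otherwise. Hence $2\,\mathbb E_{\nu_c}\omega_l=\varphi_l(c)$, which is property 2.

Finally, put $g(x)=\int F(\omega(b))\,d\mu_x(b)$. The measure $\sum_x\mu_x$ is the law of independent, identically distributed bits. Swapping the two bits of every pair preserves this law and negates $\omega$, so $\sum_xg(x)=0$. Therefore
$$\mathbb E_{\nu_c}F=\sum_xg(x)\mathbf 1_c(x)=\tfrac12\sum_xg(x)c(x),$$
which gives property 3. □

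### 6.2 Linear Separators

In $\mathrm{LINEAR}_d$, a parameter $u=(\mathbf a,b)\in\mathbb R^{d+1}$ defines the classifier $c_u$ that is positive exactly when $\mathbf a\cdot x+b\ge0$. Every classifier has a parameter of unit length.

We use one consequence of the Vapnik–Chervonenkis theorem [16]. For every Borel probability measure $\mu$ on $\mathbb R^d$ and every $\delta>0$, there is a finite sample on which the average of $c_u$ is within $\delta$ of $\int c_u\,d\mu$, simultaneously for all $u$. By the Jordan decomposition, $u\mapsto\int c_u\,d\mu$ is then approximable for every finite signed measure $\mu$.

The next lemma is a classical universal approximation fact. We include a proof.

**LEMMA 6.2.** *Every odd continuous function on the unit sphere of $\mathbb R^{d+1}$ is a uniform limit of finite sums $u\mapsto\sum_xa_xc_u(x)$.*

PROOF. By the Stone–Weierstrass theorem and polarization, it suffices to treat $(\theta\cdot u)^j$ for a unit vector $\theta$ and odd $j$.

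Let $G=(G',G_0)$ be a standard Gaussian vector in $\mathbb R^d\times\mathbb R$, and let $H_j$ be the probabilists' Hermite polynomial. The identity $\mathbb E[H_j(\theta\cdot G)\mid u\cdot G]=(\theta\cdot u)^jH_j(u\cdot G)$ gives
$$\mathbb E[H_j(\theta\cdot G)\,\mathrm{sign}(u\cdot G)]=\frac{2H_{j-1}(0)}{\sqrt{2\pi}}\,(\theta\cdot u)^j .$$
The constant is nonzero for odd $j$.

Almost surely $\mathrm{sign}(u\cdot G)=\mathrm{sign}(G_0)\,c_u(G'/G_0)$. So the left side equals $\int c_u\,d\mu$ for a finite signed measure $\mu$ that does not depend on $u$. □

**THEOREM 6.3.** *$\mathrm{LINEAR}_d$ carries $d$ bits.*

PROOF. Let $e_1,\dots,e_d$ be the standard basis, let $G'$ be standard Gaussian in $\mathbb R^d$, and put
$$\psi_l(u)=\mathbb E\,c_u(e_l+\sigma G').$$
Hyperplanes have Gaussian measure zero, so $\psi_l$ is odd and continuous on the sphere.

Let $c_y$ have parameter proportional to $(y,0)$. For sufficiently small $\sigma>0$, it satisfies $y_l\psi_l\ge1-\delta/2$ for all $l$. Let $E_l$ be a positively labeled finite sample with $|\varphi_l-\psi_l|\le\delta/2$ for all separators. Let $\nu_{c_u}$ be the point mass at $\frac12(\psi_1(u),\dots,\psi_d(u))$.

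Properties 1 and 2 follow. Property 3 is Lemma 6.2 applied to $u\mapsto F(\psi(u)/2)$. □

**REMARK 6.4.** Theorem 5.1 applies, with $\theta=O(\delta)$, to the inputs built for $\mathrm{LINEAR}_d$ in Section 4.4. Use the classifiers $c_y$ above when $y_1=1$. For $-y$, use a separator that equals $-c_y$ on the finite set of input points.

In every dataset of that construction, at least half of the agents are decided and have $|b_i|\ge1-O(\delta)$. Since $\delta\le1/d$, Additive Vote has risk $\frac12-\Omega(1/\sqrt d)$ on all of these datasets when $d$ is large. A better exponent in part (b) would therefore need different datasets.

### 6.3 Consequences for Learning

Theorems 4.2, 6.1 and 6.3 give our main result. The few cases with $\lfloor d/2\rfloor<2$ are absorbed by the constant.

**THEOREM 6.5.** *Let $d\ge2$ and $\eta\in(0,1)$. For every randomized SP mechanism $\mathcal M$ for $\mathrm{LINEAR}_d$ or $\mathrm{CONJ}_d$, there is a dataset $S$ with at most $d$ agents such that $\mathrm{OPT}(S)\le\eta$ and*
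$$\mathrm R_I(\mathcal M(S),S)\ge\frac12-O\!\left(\min\left\{\Big(\frac{\ln d}d\Big)^{1/4},\ \frac{\ln^2d}{\sqrt{\eta d}}\right\}\right).$$

In the learning version of the problem, each agent has a distribution over labeled examples. Its input marginal is public, and its labels may be noisy. A *learner* draws any number of points, asks their owners for labels, and returns a member of $\mathcal C$. It is *truthful* if no agent can lower its expected true risk by answering according to a different conditional label distribution. The global risk is the average of the agents' true risks.

**COROLLARY 6.6.** *Suppose that an SP mechanism or a truthful learner for $\mathrm{LINEAR}_d$ or $\mathrm{CONJ}_d$ always has expected global risk at most $\alpha(n,d)\cdot\mathrm{OPT}+\beta(d)$, where $\alpha(n,d)$ is finite. Then*
$$\beta(d)\ge\frac12-O\Big(\Big(\frac{\ln d}d\Big)^{1/4}\Big).$$

PROOF. A truthful learner, run on the uniform distributions over $S_1,\dots,S_n$, is an SP mechanism. Apply Theorem 4.2(a) and let $\eta$ tend to zero. The number of agents stays fixed, so $\alpha(n,d)\eta\to0$. □

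## 7. DISCUSSION

Under shared inputs, the cost of strategyproofness is a factor of at most three. Without them, we have shown that in the worst case it can consume almost all the predictive value of the data, for both classes considered in [13]. This answers the generalization question of that paper negatively for high-dimensional learners that output a member of the class and must handle noisy labels. In our instances all agents even hold the same set of points, and only the multiplicities differ.

The theorem has three limitations. First, we give no useful bound on the dataset size $k$ or on the tolerance $\varepsilon_0$. It therefore says nothing about guarantees for fixed $k$, such as those conjectured in [13] for the Iterative Random Dictator. Second, it does not cover outputs outside the class, or models in which each agent must report a separable labeling. Third, it does not exclude an inverse-polynomial advantage over a coin flip. Theorem 5.1 attains such an advantage only on special datasets, and we have not determined the optimal rate over all inputs.
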